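# The Correlations in the Predictive Space

Claude

*Autonomous unpublished manuscript*

**or**

**If x predicts y, what does y tell us about how their shocks move together?**

### Abstract

The ARMA representation of $y_t$ confines any predictive system for $y_t$ to the "predictive space" of Robertson and Wright (2012). We ask which correlations between shocks this space allows. For any number of predictors we find the exact range of every entry of the shock correlation matrix. The bound is a Jacobi elliptic function of a single index, to which each moving average root contributes additively. The sign of a correlation is identified if and only if its index is below one. For the matrix as a whole we prove a dichotomy. If the AR and MA roots interlace, every correlation matrix is admissible and determines exactly one system. Otherwise an open set of correlation matrices is excluded, and almost every admissible one fails to identify the system.

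## 1 Introduction

Suppose that a stationary series $y_t$ is predicted by $r$ unobserved AR(1) processes, and that we know its autocovariances. Robertson and Wright (2012, henceforth RW) call the set of systems that match these autocovariances the predictive space. They describe a system by its autoregressive roots, its regression coefficients and the $r(r+1)/2$ correlations between its shocks. The predictive space has dimension $r(r+1)/2$ as well. So one might guess that $y_t$ says nothing about the correlations, and that choosing them determines everything else.

RW's ARMA(1,1) example shows that the guess is sometimes right and sometimes badly wrong. For one of their two processes the single correlation takes each value in $[-1,1]$ once. For the other it never exceeds $-0.86$, and takes almost every admissible value twice. In this paper we ask what lies behind the difference, and what happens with more than one predictor.

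Our main result is the exact range of each correlation. Draw the segment joining the persistence parameters of two shocks, counting the prediction error as having persistence zero. Start a planar Brownian motion at each MA root, and let $H$ be the expected number that reach the segment before the unit circle. When no root lies on the segment, the bound is an elliptic function of $H$. The sign of the correlation is identified when $H<1$, and the correlation is unrestricted when $H\geq 2$. Our second result is that the guess above is right exactly when the AR and MA roots interlace.

The closest earlier result is RW's Corollary 3, which bounds the correlation for $r=1$. They study $r=2$ by simulation. Their $R^2$ bounds (see also Mitchell, Robertson and Wright, 2019) hold for all $r$, and correspond to the smallest and largest state covariance matrices of stochastic realisation theory (Lindquist and Picci, 2015). Those extremes are driven by a single shock, so all their correlations are $\pm1$, and they cannot deliver our bounds. Related questions arise for trend and cycle shocks in unobserved components models (Morley, Nelson and Zivot, 2003; Nagakura, 2011), and for expected and unexpected returns (Stambaugh, 1999; Pástor and Stambaugh, 2009). We know of no earlier formula for these bounds at arbitrary order.

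Section 2 sets out the framework and Section 3 states the results. Section 4 gives examples, Section 5 draws implications for empirical work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Predictive Systems and Their ARMA Representations

Absorbing each regression coefficient into its predictor, we write

$$y_t=\sum_{i=1}^r x_{i,t-1}+u_t,\qquad x_{it}=\lambda_i x_{i,t-1}+v_{it}. \tag{1}$$

It is convenient to put $v_{0t}=u_t$ and $\lambda_0=0$.

**Assumption A1:** *$\lambda_1,\dots,\lambda_r$ are distinct nonzero points of $(-1,1)$.*

**Assumption A2:** *The shocks $(v_{0t},\dots,v_{rt})$ are IID with mean zero and covariance matrix $\Omega$, which may be singular.*

The reduced form is $\lambda(L)y_t=\theta(L)\varepsilon_t$, where $\lambda(L)=\prod_{i=1}^r(1-\lambda_iL)$, $\theta(L)=\prod_{j=1}^r(1-\theta_jL)$, and $\varepsilon_t$ is white noise. We scale $y_t$ so that $\sigma_\varepsilon=1$, and call the $\theta_j$ the MA roots.

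**Assumption A3:** *$0<|\theta_j|<1$ for all $j$.*

The MA roots may be complex or repeated. Unless we say otherwise they may also cancel AR roots, so some predictors may leave no trace in the autocovariances.

**Definition 1 (The predictive space)** *$\mathbb P_{\lambda,\theta}$ is the set of $\Omega$ for which (1) has the autocovariances of the reduced form. We write $C$ for the correlation matrix of $\Omega$.*

The fundamental ARMA representation is the element with $v_{it}=\beta_{F,i}\varepsilon_t$, where $\beta_{F,0}=1$ and

$$\beta_{F,i}=\frac{\prod_{j=1}^r(\lambda_i-\theta_j)}{\prod_{l\geq1,\,l\neq i}(\lambda_i-\lambda_l)},\qquad i\geq 1.$$

Its correlations are $C^F_{il}=\operatorname{sgn}(\beta_{F,i}\beta_{F,l})$. The question is how far $C_{il}$ can move from this value.

## 3 The Predictive Space for Correlations

### 3.1 An index of the MA roots

Fix $0\le i<l\le r$ such that neither $\lambda_i$ nor $\lambda_l$ is an MA root. Let $J$ be the closed segment between them. Let $h$ be the harmonic measure of $J$: the continuous function on the closed unit disc that equals 1 on $J$, equals 0 on the unit circle, and is harmonic in between. This is the hitting probability described in the Introduction. Equation (7) below expresses it as a single integral.

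**Definition 2 (The index)** *If no MA root lies on $J$, let*

$$H_{il}=\min\Big\{2,\ \sum_{j=1}^r h(\theta_j)\Big\}.$$

*If some MA root lies on $J$, let $H_{il}=2$.*

### 3.2 Univariate bounds for each correlation

We use the Jacobi functions with modulus

$$k=\frac{\sqrt{(1-\lambda_i^2)(1-\lambda_l^2)}}{1-\lambda_i\lambda_l}.$$

Recall that if $z=\int_0^\phi(1-k^2\sin^2\psi)^{-1/2}d\psi$, then $\operatorname{sn}z=\sin\phi$, $\operatorname{cn}z=\cos\phi$, $\operatorname{dn}z=(1-k^2\sin^2\phi)^{1/2}$ and $\operatorname{cd}z=\operatorname{cn}z/\operatorname{dn}z$. Let $K$ be the value of $z$ at $\phi=\pi/2$.

**Proposition 1 (Exact Bounds for Shock Correlations)** *Under A1 to A3, as $\Omega$ ranges over $\mathbb P_{\lambda,\theta}$, the values taken by $C^F_{il}\,C_{il}$ form exactly the interval*

$$\begin{aligned}&[\operatorname{cn}(KH_{0l}),\,1]&&\text{for the prediction error and predictor } l\quad(i=0),\\ &[\operatorname{cd}(KH_{il}),\,1]&&\text{for predictors } i \text{ and } l\quad(i\geq1).\end{aligned}$$

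**Proof.** Appendices A.1 to A.3. ■

Both cn and cd fall from 1 to $-1$ on $[0,2K]$ and vanish at $K$. Hence:

**Corollary 1 (Signs)** *$C_{il}$ has the same strict sign throughout the predictive space if and only if $H_{il}<1$. The two shocks can be uncorrelated if and only if $H_{il}\geq1$. Their correlation is unrestricted if and only if $H_{il}=2$.*

For intuition, view the two shocks as vectors, so that their correlation is the cosine of an angle. In the fundamental representation they are collinear. Each MA root offers a way of revealing some news early, and thereby of turning one vector away from the other. A root near the unit circle offers almost no room, and a root near $J$ offers almost a right angle. The angles contributed by different roots do not add. The content of the proposition is that their elliptic integrals do, even for complex roots.

Elliptic functions and sums of harmonic measures are familiar from scalar extremal problems in the tradition of Zolotarev (Akhiezer, 1990; Lukashov, 1998). Our problem is vector valued. The proof borrows from the theory of integrable systems (Moser and Veselov, 1991) the idea of encoding a variational problem in the eigenvalues of a matrix that depends on a complex parameter.

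### 3.3 Limiting Cases

In two limits the bounds become elementary. Let $\Delta Y_t^P=u_t+\sum_{i\ge1} v_{it}/(1-\lambda_i)$ be the innovation to the Beveridge-Nelson permanent component of the cumulated series.

**Corollary 2**

*a) Suppose that, in place of A1, one of the distinct AR roots is $\lambda_l=0$. With $\Theta=\prod_j|\theta_j|$, the range of $C^F_{0l}C_{0l}$ is $[2\Theta/(1+\Theta^2),\,1]$.*

*b) If some MA root lies in $(0,1)$, the range of $\operatorname{corr}(u_t,\Delta Y^P_t)$ is $[-1,1]$. Otherwise it is $[\cos\phi^*,1]$, where*

$$\phi^*=\min\Big\{\pi,\ \sum_{j=1}^r\operatorname{Re}\arcsin\frac{1+\theta_j}{1-\theta_j}\Big\}.$$

### 3.4 The correlation matrix as a whole

The points $0,\lambda_1,\dots,\lambda_r$, placed in order, leave $r$ gaps between them. We say that the roots *interlace* if each gap contains an MA root.

**Proposition 2 (A Dichotomy)** *Assume A1 to A3, and that no AR root is an MA root. The following are equivalent:*

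*a) the roots interlace;*

*b) every correlation matrix of order $r+1$ occurs in $\mathbb P_{\lambda,\theta}$;*

*c) no two elements of $\mathbb P_{\lambda,\theta}$ have the same correlation matrix.*

*If these conditions fail, the excluded and the admissible correlation matrices each contain a nonempty open set. Almost every admissible matrix is then shared by an even number of systems, between $2$ and $2^r$.*

**Proof.** Appendix A.4. ■

RW's two processes have $\lambda_1=0.8$, with $\theta_1=0.7$ and $\theta_1=0.9$. The first interlaces and the second does not, which explains the monotone curve and the folded curve in their Figure 1.

### 3.5 A Caveat

Proposition 1 treats one entry of $C$ at a time, and different bounds need not be attained together. RW also consider correlations between $u_t$ and two weighted sums of the $v_{it}$, which they call the Stambaugh and Beveridge-Nelson correlations. Both equal $C_{01}$ when $r=1$. For $r>1$ they are not entries of $C$, and we do not determine their ranges.

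## 4 Illustrative Examples

### 4.1 An ARMA(1,1) with a hidden predictor

Take $i=0$ and $l=1$. For a real root $\theta$ off the segment, Appendix A.5 shows that

$$\operatorname{sn}\big(Kh(\theta)\big)=\frac{1-\theta^2}{1+\theta^2-2\theta\lambda_1}. \tag{2}$$

For $r=1$ this gives RW's equation (37). For two such roots, let $\mathrm s_j,\mathrm c_j,\mathrm d_j$ be the values of sn, cn and dn at $Kh(\theta_j)$. The addition theorem gives

$$\operatorname{cn}(KH_{01})=\frac{\mathrm c_1\mathrm c_2-\mathrm s_1\mathrm s_2\mathrm d_1\mathrm d_2}{1-k^2\mathrm s_1^2\mathrm s_2^2}. \tag{3}$$

Now take RW's process with $\lambda_1=0.8$ and $\theta_1=0.9$, and allow a second predictor whose root cancels, so that $\lambda_2=\theta_2=\mu$. The autocovariances of $y_t$ do not depend on $\mu$. Table 1 compares our bound with RW's $R^2$ bound, evaluated at both MA roots.

**Table 1. The effect of one hidden predictor**

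| Persistence $\mu$ | none | 0.95 | 0.85 | 0.5 | −0.5 |
|---|---|---|---|---|---|
| Largest $R^2$ | 0.21 | 0.29 | 0.43 | 0.80 | 0.80 |
| Largest $C_{01}$ | −0.86 | −0.71 | −0.23 | +1 | −0.63 |

The correlation must be negative unless $\mu$ lies between about $-0.063$ and $0.822$. The last two columns show that the $R^2$ bound is no guide to whether this happens.

### 4.2 Complex roots

Let $\theta(L)=1+L^2/4$. Both single-shock representations have $\operatorname{corr}(u_t,\Delta Y_t^P)=1$. Nevertheless Corollary 2b gives $\phi^*=2\arcsin(1/\sqrt5)$, so the exact range is $[3/5,1]$. Appendix A.5 exhibits a system that attains $3/5$.

### 4.3 Inflation

RW apply their results to Stock and Watson's (2007) MA(1) model for the change in inflation. Here $\lambda_1=0$, and $\theta_1=0.656$ in the later subsample. With one predictor they find $C_{01}\le-0.92$. By Corollary 2a, one hidden predictor with persistence $0.9$ moves the bound only to $-0.88$. One with persistence $0.5$ moves it to $-0.59$.

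## 5 Implications for Empirical Work

The belief that prediction errors and predictor innovations are negatively correlated is central to the literature on return prediction. Corollary 1 says exactly when univariate evidence can establish this. If the predictor is persistent, a single less persistent predictor with $0<\mu<\lambda_1$, hidden by cancellation, removes the restriction completely. Several hidden predictors with roots near one may leave it nearly intact.

It is also common to identify a model with latent components by fixing its shock correlations. Proposition 2 shows a cost of doing so in systems of the form (1). If the autocovariances are capable of rejecting any choice of $C$, then almost every choice that they accept leaves at least two systems with the same Gaussian likelihood.

These are population results. In applications, uncertainty about the roots has to be carried through to $H_{il}$.

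## 6 Conclusions

What the autocovariances of $y_t$ say about the correlation between two shocks is determined by the persistence of those shocks, the sign in the fundamental representation, and one additive index of the MA roots. They say nothing about the correlation matrix exactly when the roots interlace. That is also the only case in which the correlation matrix always identifies the system.

# Appendix

## A Proofs and Derivations

A prime denotes transposition without conjugation. For a polynomial $w$ we write $w^*(s)=w(-s)$.

### A.1 A polynomial form of the predictive space

Define the random polynomial

$$Z_t(z)=\lambda(z)\Big[u_t+\sum_{i=1}^r\frac{v_{it}z}{1-\lambda_iz}\Big]=\sum_{n=0}^rZ_{nt}z^n,$$

so that $\lambda(L)y_t=\sum_nZ_{n,t-n}$. Drop the date. Identify linear combinations of the shocks with vectors in some $\mathbb R^m$, with covariance as the inner product. The autocovariances match if and only if $Z(z)'Z(1/z)=\theta(z)\theta(1/z)$. The map from shocks to $Z$ is invertible, since

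$$u=Z(0),\qquad v_i=\frac{\lambda_i^rZ(1/\lambda_i)}{\prod_{l\ge1,\,l\ne i}(\lambda_i-\lambda_l)}.$$

The involution $\tau(z)=(1-z)/(1+z)$ maps the disc onto the right half-plane, and $\tau(1/z)=-\tau(z)$. Put

$$\vartheta_j=\tau(\theta_j),\qquad p(s)=\prod_j(s+\vartheta_j),\qquad P(s)=\frac{(1+s)^rZ(\tau(s))}{\prod_j(1+\theta_j)},\qquad S=\frac Pp .$$

The predictive space then corresponds to the real vector polynomials $P$ of degree at most $r$, with any number $m$ of components, that solve

$$F(P):=P(s)'P(-s)=f(s):=\prod_{j=1}^r(\vartheta_j^2-s^2). \tag{4}$$

When $\lambda_i$ is not an MA root we have

$$u=S(1),\qquad v_i=\beta_{F,i}\,S(-\tau(\lambda_i)),\qquad \Delta Y^P=\frac{\theta(1)}{\lambda(1)}S(0). \tag{5}$$

Since $S(s)'S(-s)=1$, the vector $S(s)$ is nonzero wherever $f(s)\ne0$. The fundamental representation has $S\equiv1$.

Let $\mathcal Q$ be the set of Gram matrices of the coefficient vectors of solutions to (4). It is the image of $\mathbb P_{\lambda,\theta}$ under an invertible congruence.

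**Lemma 1** *$\mathcal Q$ is compact and convex, contains a positive definite matrix, and has dimension $r(r+1)/2$. It varies continuously with the roots in the open right half-plane.*

**Proof.** $\mathcal Q$ consists of the positive semidefinite $Q$ with $\Gamma(Q):=\sum_{n,n'} Q_{nn'}s^n(-s)^{n'}=f$. The linear map $\Gamma$ is onto the $(r+1)$-dimensional space of even polynomials of degree at most $2r$. On the imaginary axis $|P|=|p|$, so $\mathcal Q$ is bounded, locally uniformly in the roots.

For small $\epsilon>0$ the polynomial $f-\epsilon\Gamma(I)$ is positive on the imaginary axis. It therefore equals $gg^*$ for a real polynomial $g$. Adding $\epsilon I$ to the Gram matrix of $g$ gives a positive definite element, and the dimension follows.

Upper semicontinuity follows from boundedness and the closed graph. For lower semicontinuity, positive definite elements are dense in $\mathcal Q$, and each can be adjusted to a nearby $f$ by a right inverse of $\Gamma$. ■

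### A.2 The extremal angle

Fix nonzero reals $a,b$ with $|a|\ne|b|$. Let $s_1<s_2$ be their absolute values, and suppose no $\vartheta_j$ lies in $[s_1,s_2]$. Define

$$D(\psi)=\sqrt{a^2+b^2-2ab\cos2\psi},\qquad A(\phi)=\int_0^\phi\frac{d\psi}{D(\psi)},\qquad R(s)=(a^2-s^2)(b^2-s^2).$$

On the closed right half-plane minus $[s_1,s_2]$, take the branch of $\sqrt R$ that is positive at $0$. It is positive on the imaginary axis and on $[0,s_1)$, negative on $(s_2,\infty)$, imaginary on both sides of the slit, and asymptotic to $-s^2$. Hence

$$U(s)=\operatorname{Re}\int_0^s\frac{d\zeta}{\sqrt{R(\zeta)}} \tag{6}$$

is single valued, bounded and harmonic. It vanishes on the imaginary axis and at infinity, and it is constant on the slit.

To evaluate the constant, let $G(x,y)=\int_0^{\pi/2}(x^2\cos^2\psi+y^2\sin^2\psi)^{-1/2}d\psi$. Gauss's identity states that $G(x,y)=G(\frac{x+y}2,\sqrt{xy})$. Substituting $\zeta=s_1\sin\psi$ gives

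$$U(s_1)=G\Big(s_2,\sqrt{s_2^2-s_1^2}\Big)=G(s_2+s_1,s_2-s_1)=A(\pi/2).$$

So the harmonic measure in the disc of the segment $\tau([s_1,s_2])$ is

$$h(\theta)=U(\tau(\theta))/A(\pi/2). \tag{7}$$

Let $\phi^*$ be the largest angle between $S(a)$ and $S(b)$ over all solutions of (4). By Lemma 1 it is attained and is continuous in the roots. It is positive, because a positive definite Gram matrix makes $S(a)$ and $S(b)$ linearly independent.

**Lemma 2** $\;A(\phi^*)=\min\big\{A(\pi),\ \sum_jU(\vartheta_j)\big\}.$

**Proof.** By continuity we may assume that the roots are distinct. In Steps 1 to 3 we suppose that $\phi^*<\pi$, and fix a maximiser $P$, with angle $\phi=\phi^*$. Near $P$ the angle is a smooth function of $P$ alone, because small changes in the roots do not alter the signs of $p(a)$ and $p(b)$.

*Step 1: Lagrange multipliers.* Let $e_a,e_b$ be the unit vectors along $S(a),S(b)$. Let $n_a,n_b$ be their rotations through $\pi/2$ in the plane they span, in the direction from $e_a$ to $e_b$. A variation $\delta P=N(s)P(s)$ gives

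$$\delta\phi=n_b'N(b)e_b-n_a'N(a)e_a,\qquad \delta F=P(-s)'\,[N(s)+N(-s)']\,P(s).$$

We extend both differentials linearly to complex variations.

Fix a root $\vartheta=\vartheta_j$. Put $q=P(-\vartheta)$ and

$$f_j=\frac{\partial f}{\partial\vartheta_j}=\frac{2\vartheta f}{\vartheta^2-s^2}.$$

If $q=0$, then $\delta P=P/(\vartheta+s)$ is a polynomial with $\delta F=f_j$ and $\delta\phi=0$. If $q\neq0$, take any $\xi\in\mathbb C^m$ and

$$N(s)=\frac{\xi q'}{\vartheta-s}+\frac{(q'\xi)I-q\xi'}{\vartheta+s}.$$

Then $NP$ has no pole at $\vartheta$, because $q'P(\vartheta)=f(\vartheta)=0$. It has none at $-\vartheta$, because $(q'\xi)q-q\xi'q=0$. So it is a polynomial of degree below $r$. Substitution gives

$$\delta F=(q'\xi)f_j,\qquad\delta\phi=q'M\xi,\qquad M=\frac{\vartheta T+b\Sigma_b}{\vartheta^2-b^2}-\frac{\vartheta T+a\Sigma_a}{\vartheta^2-a^2}, \tag{8}$$

where

$$T=e_an_a'-n_ae_a'=e_bn_b'-n_be_b',\qquad \Sigma_a=e_an_a'+n_ae_a',\qquad \Sigma_b=e_bn_b'+n_be_b'.$$

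Finally, $\delta P=P$ gives $\delta F=2f$ and $\delta\phi=0$.

The polynomials $f,f_1,\dots,f_r$ form a basis of the even polynomials of degree at most $2r$. So $F$ is a submersion at $P$. By Lagrange's theorem there is a real linear functional $\ell$ with $\delta\phi=\ell(\delta F)$ for every variation, and $\ell(f)=0$. Put $\mu_j=\ell(f_j)$. If $q=0$ then $\mu_j=0$. Otherwise (8) gives $q'M=\mu_jq'$.

*Step 2: The size of the multipliers.* $M$ maps the plane of $e_a,e_b$ to itself and vanishes on its orthogonal complement. On that plane,

$$T^2=-I,\qquad \Sigma_a^2=\Sigma_b^2=I,\qquad \Sigma_a\Sigma_b+\Sigma_b\Sigma_a=2\cos2\phi\;I,$$

and $T$ anticommutes with $\Sigma_a$ and $\Sigma_b$. Write $X=\vartheta^2-a^2$ and $Y=\vartheta^2-b^2$, so that $XY=R(\vartheta)$. On the plane, $(XY)^2M^2$ is then the scalar

$$-\vartheta^2(X-Y)^2+b^2X^2+a^2Y^2-2abXY\cos2\phi=XY\,D(\phi)^2.$$

Hence $\mu_j=\epsilon_jD(\phi)/\sqrt{R(\vartheta_j)}$ for some $\epsilon_j\in\{-1,0,1\}$.

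*Step 3: Every $\epsilon_j$ equals one.* We use the fact that adding a further shock cannot increase the angle. Let $w$ be a real scalar polynomial of degree at most $r$. Since $F$ is a submersion, there is a smooth curve $P_\eta$ through $P$ with $F(P_\eta)=f-\eta ww^*$. For small $\eta>0$ the augmented vector $(P_\eta,\sqrt\eta\,w)$ solves (4). Put

$$w_a=\frac{w(a)}{p(a)|S(a)|},\qquad w_b=\frac{w(b)}{p(b)|S(b)|}.$$

To first order, the added component changes the cosine of the angle by $\eta[w_aw_b-\frac12(w_a^2+w_b^2)\cos\phi]$. Replacing $P$ by $P_\eta$ changes the angle by $-\eta\ell(ww^*)$. Maximality therefore requires

$$\ell(ww^*)\ \geq\ \frac{(w_a^2+w_b^2)\cos\phi-2w_aw_b}{2\sin\phi}. \tag{9}$$

The right side is strictly positive if $w_a=1$ and $w_b=-1$. It is zero if $w_a=w_b=0$.

Suppose $\vartheta=\vartheta_j$ is real. Let $B(s)=(s-\vartheta)/(s+\vartheta)$ and $w=(g_0+g_1B)p$. Since $B(a)\neq B(b)$, we can choose real $g_0,g_1$ so that $w_a=1$ and $w_b=-1$. We have

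$$ww^*=(g_0+g_1)^2f-2\vartheta g_0g_1f_j,$$

so (9) gives $-g_0g_1\mu_j>0$. Both $B(a)$ and $B(b)$ have the sign of $\sqrt{R(\vartheta)}$: positive if $\vartheta<s_1$, negative if $\vartheta>s_2$. The number $-g_0/g_1$ lies between them, so it has that sign too. Thus $\epsilon_j=1$.

Suppose instead that $\operatorname{Im}\vartheta>0$. The conjugate root has the conjugate multiplier, so this case suffices. Let $w=gp/[(s+\vartheta)(s+\bar\vartheta)]$, with $g$ real of degree at most two. Partial fractions give

$$\ell(ww^*)=\operatorname{Re}\frac{\mu_j\,g(\vartheta)g(-\vartheta)}{\vartheta(\bar\vartheta^2-\vartheta^2)}.$$

Choosing $g$ so that $w_a=1$ and $w_b=-1$ shows that $\epsilon_j\ne0$. Choosing $g=(s-a)(s-b)$, for which $gg^*=R$ and $w_a=w_b=0$, gives

$$-\epsilon_jD(\phi)\,\frac{\operatorname{Im}\big(\sqrt{R(\vartheta)}/\vartheta\big)}{2\operatorname{Im}\vartheta^2}\geq0. \tag{10}$$

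In the open first quadrant, $R(s)/s^2=s^2+a^2b^2/s^2-a^2-b^2$ is real only when $|s|^2=|ab|$, and it is then negative. So $\sqrt{R(s)}/s$ is never real there. It is asymptotic to $-s$, so its imaginary part is negative throughout the quadrant. Since $\operatorname{Im}\vartheta^2>0$, (10) forces $\epsilon_j=1$.

*Step 4: Integration.* Let $\Psi$ map the slit half-plane conformally onto an annulus $\varrho<|z|<1$, commuting with conjugation and sending the slit to the inner circle. Then $U$ is a constant multiple of $\log|\Psi|$. For $0<t\le1$ define $\vartheta_j(t)$ by

$$\Psi(\vartheta_j(t))=\Psi(\vartheta_j)\,|\Psi(\vartheta_j)|^{t-1}.$$

These roots are distinct, closed under conjugation, and off the slit. They satisfy $\sum_jU(\vartheta_j(t))=t\bar U$, where $\bar U=\sum_jU(\vartheta_j)>0$. Let $\phi^*(t)$ be the corresponding largest angle.

We claim that $\phi^*(t)\to0$ as $t\to0$. Take maximisers $P_t$ with values in $\mathbb R^{r+1}$, and divide both $P_t$ and $p_t$ by the norm of the coefficient vector of $p_t$. Any sequence $t\to0$ has a subsequence along which they converge, to $P_0$ and $p_0\neq0$. The roots leave every compact subset of the open half-plane, so all zeros of $p_0$ are imaginary. Also $|P_0|=|p_0|$ on the imaginary axis. The rational function $P_0/p_0$ thus has no pole, even at infinity, and is a constant unit vector. Since $p_0(a)p_0(b)\ne0$, the claim follows.

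So $\Delta(t)=A(\phi^*(t))-t\bar U$ is continuous on $[0,1]$, with $\Delta(0)=0$. Take $t\in(0,1)$ with $\phi^*(t)<\pi$. By Step 1, a maximiser at $t$ extends to a smooth curve of solutions of (4) for nearby parameter values. By Steps 2 and 3, the derivative of $A(\phi)$ along this curve at $t$ is

$$\frac{1}{D(\phi)}\sum_j\mu_j\dot\vartheta_j=\sum_j\frac{\dot\vartheta_j}{\sqrt{R(\vartheta_j)}}=\bar U .$$

Hence $\Delta(t+\delta)\geq\Delta(t)+o(\delta)$ for $\delta$ of either sign.

A continuous function with nonnegative lower right derivative is nondecreasing. Applying this in both directions shows that $\Delta$ is constant on every interval where $\phi^*<\pi$. So $A(\phi^*(t))=t\bar U$ until $\phi^*$ first reaches $\pi$. It then stays at $\pi$, since on any later excursion below $\pi$ it would have to increase from its maximum possible value. Setting $t=1$ completes the proof. ■

### A.3 Proof of Proposition 1 and Corollary 2

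By (5), $C^F_{il}C_{il}$ is the cosine of the angle between $S(a)$ and $S(b)$. Here $b=-\tau(\lambda_l)$, while $a=1$ if $i=0$ and $a=-\tau(\lambda_i)$ otherwise. In both cases $[s_1,s_2]=\tau(J)$. The cosine is continuous on the compact convex set $\mathcal Q$ and equals 1 at the fundamental representation. So its range is an interval $[\cos\phi^*,1]$.

If some $\vartheta_j$ lies in $(s_1,s_2)$, the scalar solution $S=(s-\vartheta_j)/(s+\vartheta_j)$ has opposite signs at $a$ and $b$, so $\phi^*=\pi$. Otherwise we use Lemma 2 and (7). Since $A(\pi)=2A(\pi/2)$, in either case

$$A(\phi^*)/A(\pi/2)=H_{il}.$$

If $i=0$, then $D^2=(a-b)^2(1-k^2\sin^2\psi)$ with $k^2=-4ab/(a-b)^2=1-\lambda_l^2$. So $\cos\phi^*=\operatorname{cn}(KH_{0l})$.

If $i\geq1$, then $D^2=(a+b)^2(1-k^2\cos^2\psi)$ with $k^2=4ab/(a+b)^2$, which is the modulus in Section 3.2. Substituting $\pi/2-\psi$ for $\psi$ gives $\cos\phi^*=\operatorname{sn}(K-KH_{il})=\operatorname{cd}(KH_{il})$. ■

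For Corollary 2 set $a=1$. Part a) corresponds to $b=-1$, since the formulae of A.1 extend by continuity to $\lambda_l=0$. Part b) corresponds to $b=0$, and $\theta(1)/\lambda(1)>0$. By A3, $f$ is nonzero at both points, so $\phi^*$ is continuous in $b$ there.

As $b\to-1$ we have $D\to2|\cos\psi|$, $A(\pi/2)\to\infty$ and $\sqrt R\to1-s^2$. Thus $U(\vartheta_j)\to-\frac12\log|\theta_j|$, and Lemma 2 gives $\int_0^{\phi^*}\sec\psi\,d\psi=-\log\Theta$. That is, $\cos\phi^*=2\Theta/(1+\Theta^2)$.

As $b\to0$ we have $D\to1$. An MA root in $(0,1)$ eventually lies on the slit, giving $\phi^*=\pi$. Otherwise, integrating (6) from infinity,

$$U(\vartheta_j)\to\operatorname{Re}\int_{\vartheta_j}^\infty\frac{ds}{s\sqrt{s^2-1}}=\operatorname{Re}\arcsin(1/\vartheta_j).\qquad■$$

### A.4 Proof of Proposition 2

By (5) every shock has positive variance, so the map $\Phi:\Omega\mapsto C$ is smooth on $\mathbb P_{\lambda,\theta}$ and preserves rank. Its domain, and the set $\mathcal E$ of all correlation matrices, are compact convex sets of dimension $r(r+1)/2$. Their relative interiors consist of their positive definite elements. So $\Phi$ sends interior to interior and boundary to boundary.

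*Moment conditions.* Partial fractions show that the autocovariance of $y_t$ at lag $n\ge0$ is $\sum_{i=0}^rc_i\lambda_i^n$, with $0^0=1$ and

$$c_i=\frac{\prod_j(\lambda_i-\theta_j)(1-\lambda_i\theta_j)}{(1-\lambda_i^2)\prod_{l\ge0,\,l\ne i}(\lambda_i-\lambda_l)(1-\lambda_i\lambda_l)}. \tag{11}$$

Let $d_i>0$ be the standard deviation of $v_{it}$. For $i,l\ge1$ put $W_{il}=C_{il}/(1-\lambda_i\lambda_l)$ and $g_i=C_{0i}/\lambda_i$. In (1) the autocovariance at lag $n\geq 1$ is $\sum_{i\ge1}\lambda_i^{n-1}\operatorname{cov}(x_{it},y_t)$, and

$$\operatorname{cov}(x_{it},y_t)=\lambda_id_i\Big(g_id_0+\sum_{l\ge1}W_{il}d_l\Big),\qquad \operatorname{var}(y_t)=d_0^2+\sum_{i,l\ge1}W_{il}d_id_l .$$

Matching autocovariances is therefore equivalent to

$$d_i(Vd)_i=c_i\quad(0\le i\le r),\qquad V=\begin{pmatrix}1&-g'\\ g&W\end{pmatrix}. \tag{12}$$

This is a nonsymmetric version of the scaling problem of Marshall and Olkin (1968). The matrix $W$ is the entrywise product of a correlation matrix and the positive definite matrix $[1/(1-\lambda_i\lambda_l)]$, so it is positive definite. Hence so is the symmetric part of $V$.

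*a) implies c).* Under interlacing, the numerator and denominator of (11) have equally many negative factors, so every $c_i>0$. If $d$ and $\tilde d$ are positive solutions of (12), then

$$(d-\tilde d)'V(d-\tilde d)=\sum_ic_i(d_i-\tilde d_i)(1/d_i-1/\tilde d_i)\le0 .$$

So $d=\tilde d$.

*c) implies b).* By invariance of domain, the image of the interior is open. It is also closed in the interior of $\mathcal E$, by compactness and because boundary maps to boundary. So it is the whole interior. Taking closures shows that $\Phi$ is onto.

*b) implies a).* Suppose the gap between $\lambda_i$ and $\lambda_l$ contains no MA root, and take $a,b$ as in A.3. A rank one $C$ comes from a scalar solution of (4). Any such solution has $S=\pm\prod(s-\vartheta_j)/(s+\vartheta_j)$, with the product over a collection of roots closed under conjugation. Each real factor has the same sign at $a$ and $b$, and each conjugate pair is positive at both. So rank one matrices with $C_{il}=-C_{il}^F$ do not occur.

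*When the conditions fail.* The compact image of $\Phi$ misses a point of $\mathcal E$, and hence an open subset of its interior. The Brouwer degree of $\Phi$ is constant on that interior, so it is zero. Every regular value therefore has an even number of preimages. By Sard's theorem almost every value is regular.

Every principal submatrix of $V$ is nonsingular, so the system $d_i(Vd)_i=0$ has no nonzero complex solution. Thus (12) has no solutions at infinity, and by Bézout's theorem it has at most $2^{r+1}$ solutions. They come in pairs $\pm d$, so at most $2^r$ are positive.

Finally, since the fibres of $\Phi$ are finite, the constant rank theorem shows that its Jacobian is nonsingular somewhere. So its image contains an open set. ■

### A.5 Derivations for the examples

For $r=1$, $\mathcal Q$ is the segment joining the two scalar solutions. So we may take $S=(\cos\chi,\ B(s)\sin\chi)$ with $B(s)=(s-\vartheta)/(s+\vartheta)$. With $a=1$ and $b=-\tau(\lambda_1)$, the ratio $\kappa=B(a)/B(b)=\theta(\theta-\lambda_1)/(1-\theta\lambda_1)$ lies in $(0,1)$ for $\theta\notin J$. The angle is $|\arctan x-\arctan\kappa x|$, where $x=B(b)\tan\chi$. It is largest at $x^2=1/\kappa$, where its sine is $(1-\kappa)/(1+\kappa)$, as in the Kantorovich inequality. Comparison with Proposition 1 gives (2).

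In Section 4.2 the lower bound is attained when the coefficients of $Z(z)$ have covariance matrix

$$\frac1{16}\begin{pmatrix}4&-2&4\\-2&5&2\\4&2&8\end{pmatrix}.$$

This matrix is positive semidefinite. Its diagonals sum to $17/16$, $0$ and $1/4$, which are the autocovariances of $(1+L^2/4)\varepsilon_t$. It gives $\operatorname{corr}(Z(0),Z(1))=\frac38\big/\big(\frac12\cdot\frac54\big)=\frac35$.
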